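# A Sharp Ceiling on the Sketch Size in Bayesian Vertical Federated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian vertical federated regression, the sites compress their $n$ records to $m$ rows with a shared Gaussian matrix. A server then fits a horseshoe reduced-rank model as though the compressed errors were independent. We ask whether a larger sketch can make this posterior worse, and show that it can. With $P$ independent Gaussian features, of which $s$ are active, the posterior contracts at a nearly minimax rate when $m$ is below $x_*n/\log(P/s)$, where $x_*=0.8540\ldots$ is an explicit constant. Above this ceiling it loses a power of $P$, for every true coefficient matrix. Its squared error eventually has exact order $m/n$, which increases with the sketch size. The failure occurs with $m=o(n)$, where every fixed fractional posterior behaves well. It also affects the posterior mean, and it persists when the error variances are estimated. Raising the likelihood to the power $n/(n+m)$ removes the ceiling without revealing the sketching matrix, and this power is critical.

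## 1 Introduction

In vertical federated learning (VFL), several sites hold different variables on the same subjects and cannot pool them. Halverson, Guha, Bernard and Guhaniyogi (2026) propose *BayesVFLReg* for the regression

$$Y=XC^*+E,\qquad Y\in\mathbb R^{n\times Q},\quad X\in\mathbb R^{n\times P}.$$

Each site multiplies its columns by a common $m\times n$ Gaussian matrix $\Phi$. The server fits the sketches with the reduced-rank horseshoe prior of Chakraborty, Bhattacharya and Mallick (2020). The sketched errors have row covariance $\Phi\Phi^\top$, but the server uses the identity so that $\Phi$ can remain secret. The justification is that $\|\Phi\Phi^\top-I\|_2$ is small when $m=o(n)$.

Two earlier results support this shortcut. Guhaniyogi and Scheffler (2021) obtain the squared rate $s\log P/m$ for one response under $m=o(n)$. Their global scale is fixed in advance and is so small that a coefficient is non-negligible with prior probability at most $P^{-1-u}$, for some $u>0$. Halverson et al. (2026) learn the global scales from the data, and state this rate for the fractional posterior of Bhattacharya, Pati and Yang (2019), which raises the likelihood to a power $\alpha<1$. They extend the conclusion to the ordinary posterior by letting $\alpha\to1$ with the data held fixed.

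Both rates improve as $m$ grows, so only privacy and computation appear to limit the sketch size. We ask whether there is also a statistical limit: *how many rows can the sites release before the posterior starts to deteriorate?*

### 1.1 Our Proposal and Contributions

We prove upper and lower bounds showing that the ordinary posterior has squared error roughly

$$\frac sm+\min\Big\{\frac{P e^{-x_*n/m}}{m},\ \frac mn\Big\},\qquad x_*=0.8540\ldots$$

The second term is new, and it is present whatever the true coefficients are. For example, let $P=n^2$ and $s=1$. With $m=n/(3\log n)$ the squared error is $O(\log^3n/n)$. With three times as many rows it has order $1/\log n$. Thus $m=o(n)$ is not sufficient, and the rate of the fractional posterior does not pass to $\alpha=1$. Our bounds cover all powers $\alpha$ bounded away from zero, and they show that $\alpha=n/(n+m)$ is safe for every admissible sketch size.

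Several ingredients have antecedents. Sketched least squares is known to have variance proportional to $1/m+1/n$ (Dobriban and Liu, 2019). Matching such a variance by a power of the likelihood is the idea of Royall and Tsou (2003). Grünwald and van Ommen (2017) exhibit failures of Bayesian regression under heteroscedasticity and repair them by tempering. In the correctly specified sequence model, van der Pas, Szabó and van der Vaart (2017) show that null coordinates push the global scale of the horseshoe downward. We find the point at which sketching reverses this push. The constant $x_*$ comes from the inverse-square tail of the horseshoe, whose role in sparse limits is emphasized by McCullagh and Polson (2018). To our knowledge, none of this work identifies a ceiling on $m$ or the rates beyond it.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

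## 2 Vertical Federated Regression with a Tempered Likelihood

### 2.1 Step 1: Sketch Construction at the Sites

The entries of $\Phi$ are independent $N(0,1/n)$. The server assembles $X_\Phi=\Phi X$ and $Y_\Phi=\Phi Y$ from the blocks sent by the sites.

### 2.2 Step 2: Reduced-Rank Regression at the Server

The prior $\pi$ sets $C=BA^\top$, with $B\in\mathbb R^{P\times Q}$ and $A\in\mathbb R^{Q\times Q}$. The entries of $A$ are independent $N(0,1)$. The entries of $B$ follow the horseshoe prior of Carvalho, Polson and Scott (2010): $b_{jq}\sim N(0,\lambda_{jq}^2\tau_q^2)$, where all $\lambda_{jq}$ and $\tau_q$ are independent standard half-Cauchy variables. The tempered posterior is

$$\Pi_\alpha(dC)=\frac1M\exp\Big\{\frac\alpha2\|Y_\Phi-X_\Phi C^*\|^2-\frac\alpha2\|Y_\Phi-X_\Phi C\|^2\Big\}\,\pi(dC).$$

The term involving $C^*$ only fixes the normalization of the denominator $M$. The case $\alpha=1$ is *BayesVFLReg* with unit error variances, as in the theory of Halverson et al. (2026). Unknown variances are treated in Theorem 3.7.

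## 3 Theoretical Guarantees and Their Limits

### 3.1 Motivation and Overview

Features and errors pass through the same $\Phi$. As a result, the standardized score of a null feature has variance about $1+d$, where

$$d=\alpha\,(1+m/n)-1,$$

while the working likelihood takes this variance to be one.

The following heuristic explains the results. Giving a null feature a standardized coefficient $r$ multiplies the likelihood by $e^{dr^2/2}$ on average. This gain is available only up to a level $\zeta$ that sufficiently many scores reach. Larger coefficients are rejected by the data. Averaging against the prior tail $r^{-2}$ gives a net gain proportional to $\psi(d\zeta^2/2)$, where

$$\psi(x)=\int_0^1\frac{e^{xr^2}-1}{r^2}\,dr-1=\sum_{k\ge1}\frac{x^k}{k!\,(2k-1)}-1.$$

The function $\psi$ increases from $\psi(0)=-1$, and **$x_*=0.8540\ldots$ denotes its unique positive zero**. The posterior should therefore raise its global scale until $\zeta^2/2$ falls to $x_*/d$. At that point it fits about $Pe^{-x_*/d}$ noise features.

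### 3.2 Notations and Framework

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. Limits are taken as $m\to\infty$. The letters $c$ and $L$ denote positive constants that may change from line to line, and "w.h.p." means with probability tending to one. A statement about $C$ *holds under $\Pi_\alpha$* if its posterior probability tends to one in probability. Put

$$K(x)=\min\{Pe^{-x/d},\ dm\}\quad\text{if }d>0,\qquad K(x)=0\quad\text{if }d\le0.$$

### 3.3 Assumptions

**Assumption 1 (Design and errors).** $Q$ is fixed. The entries of $X$ and $E$ are independent $N(0,1)$ and are independent of $\Phi$.

**Assumption 2 (Sparse truth).** $C^*$ has at most $s$ nonzero rows, where $s\ge1$, and its entries are bounded by a constant $T$. Its rank is arbitrary.

**Assumption 3 (Sketching dimension).** $m\le\min(n,P)$ and $s\log^2P=o(m)$.

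**Assumption 4 (Power).** $\alpha$ may depend on the dimensions, and lies in $[\alpha_0,1]$ for a constant $\alpha_0>0$.

These assumptions are in force throughout.

### 3.4 Main Results

The first lemma holds for every value of the hyperparameters. It lets us prove upper bounds without locating their posterior.

**Lemma 3.1 (Prior inequality).** *Given $\tau$ and $A\neq0$, the norm of a row $C_j$ has prior density $r^{-2}h(r)$, where $h$ is nondecreasing with a finite positive limit. Let $0<x<x_*$ and $\zeta>0$. If $f(r)\le e^{xr^2/\zeta^2}$ for $r\le\zeta$ and $f(r)\le-\psi(x)$ for $r>\zeta$, then*

$$\mathbb E_\pi[f(|C_j|)\mid A,\tau]\le1.$$

The second lemma shows that fitting noise can make the denominator exponentially large.

**Lemma 3.2 (Lower bounds for the denominator).**

*(i) W.h.p., $\log M\ge-Ls\log P$.*

*(ii) For each $x_2>x_*$ there are constants $c,L_2>0$ such that, if $K(x_2)\ge L_2s\log^2P$, then $\log M\ge c\,dK(x_2)$ w.h.p.*

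**Theorem 3.3 (Two-sided posterior concentration).** *Fix $0<x_1<x_*<x_2$. There are constants $c,L>0$, depending only on $x_1,x_2,Q,T,\alpha_0$, such that under $\Pi_\alpha$*

$$cK(x_2)-Ls\log^2P\ \le\ m\|C-C^*\|^2\ \le\ L\{K(x_1)+s\log^2P\}.$$

*The lower bound also holds for $\|X_\Phi(C-C^*)\|^2$. If $\limsup d<0$, the upper bound improves to $O(s\log P)$.*

Both corollaries follow by substituting the value of $d$.

**Corollary 3.4 (The ceiling).** *Let $\alpha=1$, $s=P^{a+o(1)}$ and $m=P^{b+o(1)}$, with $0\le a<b\le1$. Suppose that $(m/n)\log P\to t\in[0,\infty]$. The following hold under $\Pi_1$.*

*(i) If $t<x_*/(1-a)$, then $\|C-C^*\|^2\le Ls\log^2P/m$.*

*(ii) If $x_*/(1-a)<t<x_*/(1-b)$, then $\|C-C^*\|^2=P^{1-x_*/t+o(1)}/m$. This exceeds $s/m$ by a power of $P$.*

*(iii) If $t>x_*/(1-b)$, or if $\liminf m/n>0$, then $c\,m/n\le\|C-C^*\|^2\le L\,m/n$.*

The boundary between (i) and (ii) is $m\sim x_*n/\log(P/s)$.

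**Corollary 3.5 (The critical power).** *If $\alpha\le n/(n+m)$, then $\|C-C^*\|^2\le Ls\log^2P/m$ under $\Pi_\alpha$. If $\liminf\{\alpha-n/(n+m)\}>0$, then $\|C-C^*\|^2\ge c$ under $\Pi_\alpha$, so the posterior is inconsistent at every $C^*$.*

The server can implement $\alpha=n/(n+m)$ by running the same sampler with the error variances fixed at $1+m/n$.

**Remark.** In the example of Section 1.1, $a=0$ and $b=1/2$. The two sketch sizes give $t=2/3$ and $t=2$, which fall in regimes (i) and (iii). Both satisfy the five assumptions of Halverson et al. (2026) w.h.p. The Rényi divergence between two working densities is a multiple of $\|X_\Phi(C-C^*)\|^2$, so the failure occurs in that loss too. Their total variation limit is correct for fixed data, but it cannot be interchanged with the limit in $n$.

**Theorem 3.6 (Posterior mean).** *Let $\widehat C$ be the mean of $\Pi_1$. In regime (ii) of Corollary 3.4,*

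$$\|\widehat C-C^*\|^2=P^{1-x_*/t+o_p(1)}/m.$$

*If $\liminf m/n>0$, then $\|X_\Phi(\widehat C-C^*)\|^2\ge cm$ w.h.p.*

**Theorem 3.7 (Unknown error variances).** *Let $\alpha=1$. Give the error variances $\sigma_q^2$ independent Jeffreys priors, restricted to a fixed compact subinterval of $(0,\infty)$ with $1$ in its interior. Then the lower bound on $m\|C-C^*\|^2$ in Theorem 3.3 still holds, with constants that also depend on the interval.*

**Remark.** Some restriction of the Jeffreys prior is necessary. Since $X_\Phi$ has rank $m$, the Gaussian law of $Y_\Phi$ given $(A,\tau,\lambda)$ remains nondegenerate as the variances tend to zero. By Fatou's lemma the marginal likelihood stays bounded away from zero there. The unrestricted posterior is therefore improper.

## 4 Conclusion

When the global scales are learned from the data, ignoring the covariance of the sketched errors is safe up to $m\approx0.854\,n/\log(P/s)$ and costly beyond it. Estimating the error variances does not remove the ceiling, whereas fixing them at $1+m/n$ times their true value does.

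Our results are asymptotic and concern independent Gaussian features. We have not determined the behavior at the exact boundaries of Corollary 3.4, or whether the second logarithm in $s\log^2P$ is needed. Correlated designs and priors with other tails may have different constants.

## Appendix: Proofs

### Preliminaries

Put

$$\Delta=\sqrt{\alpha m}\,(C-C^*),\quad V=\Phi X/\sqrt m,\quad U=\sqrt\alpha\,\Phi E,\quad W=\Phi\Phi^\top,\quad Z=V^\top U,\quad g=1+m/n.$$

Then $d\Pi_\alpha=e^{\ell}d\pi/M$, where

$$\ell(\Delta)=\langle Z,\Delta\rangle-\tfrac12\|V\Delta\|^2.$$

Given $(\Phi,E)$, the columns $v_j$ of $V$ are i.i.d. $N(0,W/m)$. The rows $Z_j$ of $Z$ are i.i.d. $N(0,\Gamma)$, with $\Gamma=U^\top WU/m$.

By Assumption 3 we can choose a sequence $\eta$ with $m\eta^2\to\infty$, $m\eta^2\le\log P$ and $\eta\log P\to0$. We claim that w.h.p. $\|W\|_2\le5$ and

$$\Big|\frac{\operatorname{tr}W}m-1\Big|+\Big|\frac{\operatorname{tr}W^2}m-g\Big|+\Big\|\frac{U^\top U}m-\alpha I\Big\|_2+\|\Gamma-(1+d)I\|_2\le\eta.\tag{S1}$$

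The bound on $\|W\|_2$ follows from the standard inequality $\Pr(\|\Phi\|_2>1+\sqrt{m/n}+u)\le2e^{-nu^2/2}$ (Vershynin, 2010, Corollary 5.35).

For (S1), let $e\sim N(0,I_n)$ and let $\Phi_1$ be the first column of $\Phi$. By rotation invariance, $|\Phi e|^2$ and $|\Phi^\top\Phi e|^2$ are distributed as

$$|e|^2|\Phi_1|^2\quad\text{and}\quad|e|^2|\Phi_1|^2\big(|\Phi_1|^2+\chi^2_{n-1}/n\big).$$

They therefore equal $m+O_p(\sqrt m)$ and $gm+O_p(\sqrt m)$. Taking $e=Eu$ for unit vectors $u$ and polarizing bounds the last two terms of (S1). Given $\Phi$, the two forms have means $\operatorname{tr}W$ and $\operatorname{tr}W^2$, and variances $O(m)$ when $\|W\|_2\le5$. This bounds the first two terms.

From now on we fix $(\Phi,E)$ satisfying these bounds, and $\mathbb E$ denotes expectation over $X$. All estimates are uniform in such $(\Phi,E)$ and hold for large $m$. Define

$$\bar d=\max\Big\{d,\frac1{2\log P}\Big\},\qquad\phi(y)=\log(1+y)-\frac y{1+y},\qquad\mathcal B=\{\|\Delta\|^2\le m\}.$$

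Note that $\eta=o(\bar d)$. The function $\phi$ is increasing, $\phi(y)/y^2$ is decreasing, and $\phi(y)\ge\frac12\{y/(1+y)\}^2$.

**Lemma A.1.** *Fix $\Delta$, and let $y_1,\dots,y_Q$ be the eigenvalues of $g\Delta^\top\Delta/m$. For $0\le\kappa\le1$,*

$$\log\mathbb E\,e^{\kappa\langle Z,\Delta\rangle-\|V\Delta\|^2/2}\le\frac m{2g}\sum_q\Big[\{\kappa^2(1+d)-1+L\eta\}\frac{y_q}{1+y_q}-\frac{\phi(y_q)}2\Big].\tag{S2}$$

*Moreover,*

$$\log\mathbb E\big[e^{-\|V\Delta\|^2/2}\mid Z\big]\le-\tfrac12(1-L\eta)\|\Delta\|^2+L\|\Delta\|^4/m.\tag{S3}$$

*Proof.* Let $u_q$ be orthonormal eigenvectors of $\Delta^\top\Delta$, and put $t_q=y_q/g$ and $U_q=Uu_q$. The vectors $V\Delta u_q$ are independent $N(0,t_qW)$. Hence the left side of (S2) equals

$$\frac12\sum_q\big[\kappa^2\,U_q^\top t_qW(I+t_qW)^{-1}U_q-\log\det(I+t_qW)\big].$$

Jensen's inequality over the spectrum of $W$, followed by (S1), gives

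$$U_q^\top t_qW(I+t_qW)^{-1}U_q\le\frac{t_q\,U_q^\top WU_q}{1+t_q\,U_q^\top WU_q/|U_q|^2}\le(1+d+L\eta)\,\frac mg\,\frac{y_q}{1+y_q}.$$

In the same way,

$$\log\det(I+t_qW)=\int_0^{t_q}\operatorname{tr}\{W(I+tW)^{-1}\}\,dt\ge\int_0^{t_q}\frac{\operatorname{tr}W\ dt}{1+t\operatorname{tr}W^2/\operatorname{tr}W}\ge(1-L\eta)\frac mg\log(1+y_q).$$

These two bounds prove (S2).

Given $Z$, the $v_j$ are independent Gaussian vectors with a common covariance $\Sigma\preceq W/m$, and $W/m-\Sigma$ has rank at most $Q$. Thus $\operatorname{tr}\Sigma\ge1-L\eta$ and $\operatorname{tr}\Sigma^2\le25/m$. A Gaussian vector $G$ with any mean satisfies $\mathbb Ee^{-|G|^2/2}\le\det(I+\operatorname{Cov}G)^{-1/2}$. Apply this to $V\Delta$, whose conditional covariance is $\Delta^\top\Delta\otimes\Sigma$. The inequality $\log(1+y)\ge y-y^2/2$ then gives (S3). ∎

We record two consequences of (S2) with $\kappa=1$:

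$$\log\mathbb Ee^{\ell(\Delta)}\le\tfrac12(\bar d+L\eta)\|\Delta\|^2-c\|\Delta\|^4/m\qquad\text{for }\Delta\in\mathcal B,\tag{S4}$$

$$\log\mathbb Ee^{\ell(\Delta)}\le4Qm\bar d^{\,2}-\frac m{16}\,\phi\Big(\frac{\|\Delta\|^2}{Qm}\Big)\qquad\text{for all }\Delta.\tag{S5}$$

The first uses $y_q\le2$ on $\mathcal B$. The second uses $2\bar du\le8\bar d^{\,2}+u^2/8\le8\bar d^{\,2}+\phi(y)/4$ for $u=y/(1+y)$.

Finally, given $(A,\tau)$, the rows of $\sqrt{\alpha m}\,C$ are $w\xi_j$. Here $w=\sqrt{\alpha m}\,A\operatorname{diag}(\tau)$, and the $\xi_{jq}$ are i.i.d. standard horseshoe variables.

### Proof of Lemma 3.1

Both assertions are invariant under scaling, so consider $\theta=w\xi_j$. Let $w_q$ be the columns of $w$. Each $\xi_{jq}$ is distributed as a standard Cauchy variable times an independent standard normal variable $N_q$. For an independent $G\sim N(0,I_Q)$ and $t>0$,

$$\mathbb E_\pi e^{-t^2|\theta|^2/2}=\mathbb E_\pi e^{itG^\top\theta}=\mathbb E_\pi e^{-tS},\qquad S=\sum_q|N_q|\,|G^\top w_q|,$$

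where the expectations include the auxiliary variables. If $N_0$ is another standard normal variable, the average of $e^{-t^2S^2/(2N_0^2)}$ over $N_0$ is $e^{-tS}$. By uniqueness of Laplace transforms, $|\theta|$ is distributed as $S/|N_0|$. Its density is $r^{-2}h(r)$ with

$$h(r)=\sqrt{2/\pi}\ \mathbb E_\pi\big[Se^{-S^2/(2r^2)}\big],$$

which increases to a finite positive limit.

For the second assertion, replace $f$ by its stated upper bound. Then $f-1$ is nonnegative on $[0,\zeta]$ and negative beyond $\zeta$. Since $h$ is nondecreasing,

$$\int_0^\infty(f-1)\frac{h(r)}{r^2}\,dr\le h(\zeta)\int_0^\infty\frac{f-1}{r^2}\,dr=\frac{h(\zeta)}\zeta\big[\{\psi(x)+1\}+\{-\psi(x)-1\}\big]=0.\qquad∎$$

Below, $h$ refers to a single standard horseshoe variable $\xi$. Because $h$ is bounded, $\Pr(|\xi|>r)\le L/r$. The density of $\xi$ at $y$ decreases in $|y|$, so it is at least $c/(1+y^2)$.

### Proof of Lemma 3.2

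**Step 1: Reduction to one response.** Let $J$ index $P-s$ zero rows of $C^*$. Let $z=(z_j)_{j\in J}$ be the corresponding entries of the first column of $Z$. Take $\omega\in[P^{-5},1]$ and $0<\zeta\le\sqrt P$. For $\mu=(\omega\xi_{j1})_{j\in J}$ put

$$M_1=\mathbb E_\mu\big[e^{z^\top\mu-|V_J\mu|^2/2}\,\mathbf 1\{\max_j|\mu_j|\le\zeta\}\big].$$

We claim that w.h.p.

$$M\ge e^{-Ls\log P}M_1.\tag{S6}$$

Restrict the integral defining $M$ by $\max_j|\mu_j|\le\zeta$ and by three further conditions.

- Require $\|w-\operatorname{diag}(\omega,P^{-5},\dots,P^{-5})\|\le P^{-10}$. This has prior probability at least $P^{-L}$. Indeed, all the $\sqrt{\alpha m}\,\tau_q$ lie in $[1,2]$ with probability at least $cP^{-Q/2}$, and $w$ then has a density bounded below on bounded sets.
- Require $|\xi_{jq}|\le P^2$ for $j\in J$ and $q\ge2$. This has probability at least $1/2$.
- Require $|\Delta_j|\le P^{-3}$ for $j\notin J$. Since $\|w\|_2\le2$ and $\|w^{-1}\|_2\le2P^5$, it suffices that $\xi_j$ lie in a certain ball of radius $P^{-3}/2$ whose center has norm at most $LP^6$. Given $w$, this has probability at least $P^{-L}$ for each of the $s$ rows.

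These three conditions are independent of $\mu$. Let $\Delta^0$ have $\mu$ in rows $J$ of its first column and zeros elsewhere. On the restricted set, $\|\Delta-\Delta^0\|\le LP^{-5/2}$ and $\|\Delta^0\|\le P$. Also $\|U\|\le L\sqrt P$, and $\|V\|\le2\sqrt P$ w.h.p. Hence $|\ell(\Delta)-\ell(\Delta^0)|\le1$, which proves (S6).

Now choose $\omega=P^{-5}$ and $\zeta=P^{-3}$. The event in $M_1$ has probability at least $1/2$, and $|\ell(\Delta^0)|\le1$ on it. This proves (i).

**Step 2: Choice of scale for (ii).** Write $K=K(x_2)$. Since $K\ge1$, we have $d\ge x_2/\log P$. Therefore

$$\bar d=d,\qquad\eta=o(d),\qquad d^2m\ge dK\ge x_2L_2s\log P\to\infty.\tag{S7}$$

Fix $x\in(x_*,x_2)$ and $p\in(1,2]$ with $px<x_2$. For a small constant $c_0$, set

$$\zeta=\sqrt{2x/d},\qquad k=c_0K,\qquad\omega=k/(P\zeta).$$

Then $1\le\zeta\le\sqrt{2\log P}$, $\ P^{-5}\le\omega\le c_0e^{-x_2/d}$, and $k/\zeta^2\to\infty$. The constants $L$ and $c_1$ in Steps 3 and 4 do not depend on $c_0$.

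The $z_j$ are i.i.d. $N(0,\gamma)$ with $\gamma=\Gamma_{11}$. By (S1) and (S7), $x'=(\gamma-1)\zeta^2/2$ tends to $x$.

For a scalar $u$ distributed as $\omega\xi$, write $\mathcal I[f]=\mathbb E_u[f(u)\mathbf 1\{|u|\le\zeta\}]$. The density of $|u|$ is $\omega r^{-2}h(r/\omega)$. It follows that $\mathcal I[u^2]\le L\omega\zeta$ and $\mathbb E_u\min(u^2,1)\le L\omega$. Define

$$D_j=\mathcal I\big[e^{z_ju-u^2/2}\big]=\mathcal I\big[\cosh(z_ju)\,e^{-u^2/2}\big].$$

Then $D_j\ge\mathcal I[e^{-u^2/2}]\ge1-L\omega\ge1/2$.

**Step 3: The gain from separate features.** Since $\mathbb Ee^{z_ju-u^2/2}=e^{x'u^2/\zeta^2}$,

$$\mathbb ED_j-1=\frac\omega\zeta\Big[\int_0^1\frac{e^{x'r^2}-1}{r^2}\,h\Big(\frac{r\zeta}\omega\Big)dr-\int_1^\infty\frac1{r^2}\,h\Big(\frac{r\zeta}\omega\Big)dr\Big].$$

The bracket tends to $h(\infty)\psi(x)>0$ as $x'\to x$ and $\zeta/\omega\to\infty$. We have $\zeta/\omega\ge1/c_0$. So for small $c_0$,

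$$\mathbb ED_j-1\ge4c_1\omega/\zeta$$

with a constant $c_1>0$.

Next we bound the $L^p$ norm of $D_j-1$. For $|u|\le1$ use $\cosh(z_ju)-1\le u^2\cosh z_j$. For $1<|u|\le\zeta$ use $\|\cosh(z_ju)\|_{L^p}\le e^{p\gamma u^2/2}$. Minkowski's inequality gives

$$\|D_j-1\|_{L^p}\le L\omega\,e^{(p\gamma-1)\zeta^2/2}\le L\omega\,e^{(p-1)x/d}.$$

Since $px<x_2$, it follows for small $c_0$ that

$$\mathbb E|D_j-1|^p\le L\omega\big(\omega e^{px/d}\big)^{p-1}\le Lc_0^{p-1}\omega/\zeta\le c_1\omega/\zeta.$$

For $y\ge-1/2$ we have $\log(1+y)\ge y-|y|^p$ and $\log^2(1+y)\le L|y|^p$. Thus $\log D_j$ has mean at least $3c_1\omega/\zeta$ and variance at most $L\omega/\zeta$. Because $|J|\sim P$ and $P\omega/\zeta=k/\zeta^2\to\infty$, Chebyshev's inequality gives

$$\sum_{j\in J}\log D_j\ge2c_1k/\zeta^2\quad\text{w.h.p.}\tag{S8}$$

**Step 4: The interaction between features.** Let $\rho$ be the product law on $\mu$ whose $j$th factor is $f\mapsto\mathcal I[f(u)e^{z_ju-u^2/2}]/D_j$. By Jensen's inequality,

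$$\log M_1\ge\sum_j\log D_j-\tfrac12\,\mathbb E_\rho\big[|V_J\mu|^2-|\mu|^2\big].\tag{S9}$$

Put

$$t_j=\mathbb E_\rho[z_j\mu_j]=\mathcal I\big[z_ju\sinh(z_ju)e^{-u^2/2}\big]/D_j\ \ge0.$$

Using $D_j\ge1/2$ and integrating over $z_j$ first, we obtain

$$\mathbb E\,\mathbb E_\rho\mu_j^2\le L\omega\zeta,\qquad\mathbb Et_j\le L\omega\zeta,\qquad\mathbb Et_j^2\le\mathbb E\,\mathbb E_\rho z_j^2\mu_j^2\le L\omega\zeta^3.$$

In particular, $\mathbb E\,\mathbb E_\rho|\mu|^2\le Lk$. Also,

$$\mathbb E_\rho(z^\top\mu)^2\le\Big(\sum_jt_j\Big)^2+\sum_j\mathbb E_\rho z_j^2\mu_j^2.$$

Since $P\omega\zeta^3=k\zeta^2=o(k^2)$, the right side has expectation at most $Lk^2$. By the Chebyshev and Markov inequalities it is also at most $Lk^2$ w.h.p.

Regress $v_j$ on $z_j$ to write $v_j=z_j\bar v+v_j'$. Here $|\bar v|^2\le5/m$. The $v'_j$ are i.i.d. centered Gaussian vectors independent of $z$. Their covariance has trace $1+O(\eta)$ and operator norm at most $5/m$. With $V'=(v'_j)_{j\in J}$,

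$$|V_J\mu|^2-|\mu|^2=|\bar v|^2(z^\top\mu)^2+2(z^\top\mu)\,\bar v^\top V'\mu+\big(|V'\mu|^2-|\mu|^2\big).$$

The law $\rho$ depends only on $z$. Under $\mathbb E\,\mathbb E_\rho$, the last two terms therefore have mean absolute values at most $Lk^{3/2}/m$ and $L\eta k$. Both are $o(dk)$, by (S7) and $k\le dm$. The $\rho$-mean of the first term is at most $Lk^2/m\le Lc_0dk$ w.h.p.

Recall that $d=2x/\zeta^2$. For small $c_0$, (S8) and (S9) now give $\log M_1\ge c_1k/\zeta^2=c\,dK$ w.h.p. By (S7), the loss in (S6) is at most half of this when $L_2$ is large. ∎

### Proof of Theorem 3.3

Since $\alpha\in[\alpha_0,1]$, it suffices to bound $\|\Delta\|^2$ and $\|V\Delta\|^2$. Since $K$ is nonincreasing, we may assume $x_1>1/2$.

**Step 1: Lower bounds.** If $K=K(x_2)<L_2s\log^2P$, the lower bounds are trivial for large $L$. Otherwise (S7) holds and $M\ge e^{cdK}$ w.h.p. Let $R=c'K$, where $c'<\min(c/2,1)$. By (S4),

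$$\mathbb E\int_{\|\Delta\|^2\le R}e^\ell\,d\pi\le e^{dR}.$$

Markov's inequality gives $\Pi_\alpha(\|\Delta\|^2\le R)\to0$ in probability.

For the fitted values, note that

$$\mathbf 1\{\|V\Delta\|^2\le R\}\,e^\ell\le e^{dR}\exp\{\langle Z,\Delta\rangle-\tfrac12(1+2d)\|V\Delta\|^2\}.$$

Apply (S2) to $\sqrt{1+2d}\,\Delta$ with $\kappa^2=1/(1+2d)$. It shows that the last exponential has expectation at most one. The same argument then applies.

**Step 2: A first upper bound.** Put $\delta=\bar d+s\log^2P/m$. Then $\delta\le2$ and $m\delta^2\ge m\bar d^{\,2}+s\log P$. By (S5), Markov's inequality and Lemma 3.2(i), for fixed $t>0$ we have w.h.p.

$$\Pi_\alpha(\|\Delta\|^2>tQm\delta)\le\exp\{Lm\delta^2-m\phi(t\delta)/16\}.$$

Since $\phi(t\delta)\ge\delta^2\phi(2t)/4$, the right side tends to zero when $t$ is large. Hence

$$\|\Delta\|^2\le L(\bar dm+s\log^2P)\quad\text{under }\Pi_\alpha.\tag{S10}$$

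Let $d_0\le1/2$ be a small constant, whose value is determined by the requirements below. If $\bar d>d_0$, then $d=\bar d$ and $K(x_1)\ge cm$, so (S10) proves the upper bound. We assume $\bar d\le d_0$ in Steps 3 and 4.

For $y\ge1$ we have $\phi(y/Q)\ge c\log(1+y)$. So for small $d_0$, (S5) and Lemma 3.2(i) also give

$$\int_{\mathcal B^c}\|\Delta\|\,d\Pi_\alpha\le e^{-cm}\quad\text{w.h.p.}\tag{S11}$$

**Step 3: Clipping the scores.** Fix $x_1<x_0<x<x'<x_*$, and put

$$\zeta_0=\sqrt{2x_0/\bar d},\qquad\zeta=\sqrt{2x/\bar d},\qquad\epsilon=1-\sqrt{x_0/x}.$$

Let $\bar Z_j$ be the projection of $Z_j$ onto the ball of radius $\zeta_0$, and let $\tilde Z=Z-\bar Z$.

Since $\Gamma\preceq(1+2\bar d)I$, we have $\mathbb E|\tilde Z_j|^2\le L\zeta_0^Qe^{-x_0/\bar d}$. For small $d_0$ this is at most $\bar d^{\,3}e^{-x_1/\bar d}$. Therefore

$$\|\tilde Z\|^2\le\bar d^{\,2}Pe^{-x_1/\bar d}\quad\text{w.h.p.}\tag{S12}$$

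Indeed, Markov's inequality applies along subsequences on which $\bar d\to0$. Chebyshev's inequality, with $\operatorname{Var}\|\tilde Z\|^2\le LP$, applies along subsequences on which $\bar d$ is bounded away from zero.

Now fix a row $\Delta_j$ of norm $r$. The variable $\bar Z_j^\top\Delta_j$ is symmetric, and its absolute value is at most $\min(|Z_j^\top\Delta_j|,\zeta_0r)$. Comparing hyperbolic cosines gives, for $t\in[0,1]$,

$$\log\mathbb Ee^{\bar Z_j^\top\Delta_j}\le t\zeta_0r+\tfrac12(1-t)^2(1+\bar d+\eta)r^2.$$

Take $t=0$ when $r\le\zeta$. Take $t=\epsilon$ when $r>\zeta$. In the second case $\zeta_0\le(1-\epsilon)r$, so the bound is at most $\frac12(1-\epsilon^2+\bar d+\eta)r^2$.

Write $\Lambda=\sum_j|\Delta_j|^2\mathbf 1\{|\Delta_j|>\zeta\}$. Conditioning on $Z$ and using (S3), we get

$$\log\mathbb Ee^{\ell-\langle\tilde Z,\Delta\rangle}\le\tfrac12(\bar d+L\eta)\|\Delta\|^2-\tfrac12\epsilon^2\Lambda+L\|\Delta\|^4/m.$$

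Combine this bound with (S4) by Hölder's inequality, using weights $\vartheta$ and $1-\vartheta$. For a small constant $\vartheta>0$ the total quartic term is nonpositive. Thus, on $\mathcal B$,

$$\log\mathbb Ee^{\ell-\vartheta\langle\tilde Z,\Delta\rangle}\le\tfrac12(\bar d+L\eta)\|\Delta\|^2-\tfrac12\vartheta\epsilon^2\Lambda.$$

**Step 4: Integrating over the prior.** Choose $\beta>0$ with $(1+2\beta)x<x'$. Since $\bar d/2=x/\zeta^2$ and $\eta=o(\bar d)$, on $\mathcal B$ we have

$$\mathbb Ee^{\ell-\vartheta\langle\tilde Z,\Delta\rangle+\beta\bar d\|\Delta\|^2}\le\prod_jf(|\Delta_j|),\qquad f(r)=\exp\Big\{\frac{x'r^2}{\zeta^2}-\frac{\vartheta\epsilon^2r^2}2\mathbf 1\{r>\zeta\}\Big\}.$$

For small $d_0$, the level $\zeta$ is so large that $f\le-\psi(x')$ on $(\zeta,\infty)$. Given $(A,\tau)$, the rows are independent under the prior. By Lemma 3.1, each zero row of $C^*$ contributes a factor of at most one. Each other row contributes at most $\sup f\le e$. Markov's inequality therefore gives, w.h.p.,

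$$\int_{\mathcal B}\exp\{\beta\bar d\|\Delta\|^2-\vartheta\langle\tilde Z,\Delta\rangle\}\,d\Pi_\alpha\le Pe^s/M.\tag{S13}$$

Next use $\vartheta\langle\tilde Z,\Delta\rangle\le\beta\bar d\|\Delta\|^2/2+\|\tilde Z\|^2/(2\beta\bar d)$. With (S12) and Lemma 3.2(i), this yields

$$\int_{\mathcal B}e^{\beta\bar d\|\Delta\|^2/2}\,d\Pi_\alpha\le\exp\{L\bar dPe^{-x_1/\bar d}+Ls\log P\}.\tag{S14}$$

Since $1/\bar d\le2\log P$, (S11) and (S14) imply

$$\|\Delta\|^2\le L(Pe^{-x_1/\bar d}+s\log^2P)\quad\text{under }\Pi_\alpha.$$

If $\bar d=d$, take the minimum of this bound and (S10). If $\bar d\ne d$, then $Pe^{-x_1/\bar d}=P^{1-2x_1}\le1$. The upper bound follows in both cases.

**Step 5: The case $\limsup d<0$.** Here (S2) gives $\log\mathbb Ee^\ell\le-c\min(\|\Delta\|^2,m)$. Markov's inequality and Lemma 3.2(i) yield $\|\Delta\|^2\le Ls\log P$ under $\Pi_\alpha$. ∎

### Proof of Theorem 3.6

By (S5), $\mathbb E\int\|\Delta\|e^\ell d\pi<\infty$, so the posterior mean $\widehat\Delta$ exists almost surely.

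In regime (ii), $\bar d=d\sim t/\log P$. Take $x_1$ and $x_2$ close to $x_*$. Then $K(x_2)=Pe^{-x_2/d}$, and this exceeds $s\log^2P$ by a power of $P$.

Let $\widehat\Delta_{\mathcal B}$ be the mean under $\Pi_1(\cdot\mid\mathcal B)$. By (S11), $\|\widehat\Delta-\widehat\Delta_{\mathcal B}\|\le2e^{-cm}$ and $\Pi_1(\mathcal B)\ge1/2$ w.h.p. Jensen's inequality in (S14) gives $\|\widehat\Delta_{\mathcal B}\|^2\le LPe^{-x_1/d}$. Jensen's inequality in (S13), together with Lemma 3.2(ii), gives

$$\vartheta\langle\tilde Z,\widehat\Delta_{\mathcal B}\rangle\ge\log M-s-\log(2P)\ge c\,dPe^{-x_2/d}.$$

By the Cauchy–Schwarz inequality and (S12),

$$\|\widehat\Delta_{\mathcal B}\|^2\ge cPe^{-(2x_2-x_1)/d}.$$

Letting $x_1,x_2\to x_*$ proves the first assertion.

For the second, $\int e^{-\ell}d\Pi_1=1/M$ and $\ell(\Delta)\le\langle U,V\Delta\rangle$. Jensen's inequality gives $\langle U,V\widehat\Delta\rangle\ge\log M$. If $\liminf m/n>0$, then $\log M\ge cm$ w.h.p. by Lemma 3.2(ii). Since $\|U\|\le L\sqrt m$, we conclude that $\|V\widehat\Delta\|^2\ge cm$. ∎

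### Proof of Theorem 3.7

As before, we may assume $K=K(x_2)\ge L_2s\log^2P$ with $L_2$ large. Let $\Omega=\operatorname{diag}(\nu_q)$, where $\nu_q=\sigma_q^{-2}$. The log likelihood ratio relative to $(C^*,I)$ is

$$\ell_0(\Omega)+\langle Z,\Delta\Omega\rangle-\tfrac12\|V\Delta\Omega^{1/2}\|^2,\qquad\ell_0(\Omega)=\tfrac12\sum_q\{m\log\nu_q-(\nu_q-1)(U^\top U)_{qq}\}.$$

**Step 1: Denominator.** In Step 1 of Lemma 3.2, add the restriction $\|\Omega-I\|\le P^{-4}$. It has prior probability at least $P^{-L}$. On the restricted set $\|U-V\Delta\|^2\le LP^3$, so the log likelihood changes by at most one. Hence (S6) remains valid, and the denominator is at least $e^{cdK}$ w.h.p.

**Step 2: Numerator.** By compactness and (S1),

$$\ell_0(\Omega)\le-cm\|\Omega-I\|^2+Lm\eta^2.$$

By (S3), the logarithm of the expected likelihood ratio is at most

$$\ell_0(\Omega)+\tfrac12(1+d+\eta)\|\Delta\Omega\|^2-\tfrac12(1-L\eta)\|\Delta\Omega^{1/2}\|^2+L\|\Delta\|^4/m.$$

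Since $m\eta^2\le\log P$ and $\eta=o(d)$, this is at most

$$L\log P-cm\|\Omega-I\|^2+L(d+\|\Omega-I\|)\|\Delta\|^2+L\|\Delta\|^4/m.$$

Maximizing over $\|\Omega-I\|$ gives the bound $L(\log P+d\|\Delta\|^2+\|\Delta\|^4/m)$. On the set $\|\Delta\|^2\le c'K\le dm$, it is at most $L\log P+Lc'dK$.

Choose $c'$ small and $L_2$ large. By (S7), the last bound is then less than half of the exponent $c\,dK$ from Step 1. Markov's inequality shows that the posterior probability of $\{\|\Delta\|^2\le c'K\}$ tends to zero in probability. ∎
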